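# MODEL SELECTION WITH THE QUANTILE LOSS: THE MINIMAL SIGNAL STRENGTH AND A COMPUTATIONAL BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the nonzero coefficients of a linear quantile regression must be for the true model to be identified, when the conditional error density is bounded above and below but need not be smooth. For $n$ observations of $p$ Gaussian covariates, at most $s$ of which are active, the minimal signal strength is

$$\sqrt{\frac{\log p}{n}}+\frac{s^{1/4}}{\sqrt n}+\Big(\frac sn\Big)^{3/4},$$

up to a factor $\sqrt{\log n}$. Every generalized information criterion based on the quantile loss needs signals of order $\sqrt{s/n}$, which can be larger by a power of $n$. If worst-case lattice problems are hard, then no polynomial-time algorithm can even list the true model among its candidates at signal strength $n^{-\epsilon}\sqrt{s/n}$. The thresholded Lasso is therefore nearly optimal among efficient methods. The same gap between statistical and computational limits occurs in estimating one coefficient of an ordinary median regression, with no sparsity involved.

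*Key words and phrases.* Computational lower bound, generalized information criteria, minimax rate, pathconsistency, quantile regression, selection consistency.

## 1. Introduction

When covariates outnumber observations, a regression model can be identified only if its nonzero coefficients are large enough. For the quadratic loss with sub-Gaussian errors and a well-conditioned design, the required size is of order $\sqrt{\log p/n}$. Information criteria attain this order [13], and so do computable nonconvex penalized estimators [24]. The number $s$ of active covariates does not enter.

Kim and Jeon [12] extended the consistency theory of the generalized information criterion (GIC) to all quadratically supported risks. Their treatment of the quantile loss, which extends that of Lee, Noh and Park [17], asks very little of the errors. Each observation may have its own error density, bounded below near zero and possibly discontinuous. For technical reasons, however, they keep the size of the true model bounded.

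Results for growing $s$ either require much stronger signals or assume smoothness. Wang, Wu and Li [22] need signals larger than $\max(s,\sqrt{\log p})/\sqrt n$. Belloni and Chernozhukov [2] and Fan, Xue and Zou [7] need order $\sqrt{s\log p/n}$. Tan, Wang and Zhou [20] reach $\sqrt{\log p/n}$ for Lipschitz conditional densities and restricted growth of $s$. Bias corrections for growing dimension, such as the jackknife studied in [18], also rely on smoothness.

We find the required signal strength without smoothness. For Gaussian covariates with known covariance, and conditional densities bounded above and locally bounded below, it is

$$\mu_n^*=\sqrt{\frac{\log p}{n}}+\nu(s),\qquad\text{where}\quad \nu(d)=\frac{d^{1/4}}{\sqrt n}+\Big(\frac dn\Big)^{3/4}. \tag{1.1}$$

Signals much larger than $\mu_n^*$ suffice (Theorem 2), and signals of order $\mu_n^*/\sqrt{\log n}$ are necessary (Theorem 3). Every GIC with the quantile loss needs order $\sqrt{s/n}$, because even the oracle quantile regression estimator can have an error of that size in a single coordinate (Theorem 4). The main step is a new estimator whose error in a given coordinate is only $O_p(\nu(s))$ (Theorem 1).

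The second concern of [12] is computation. A criterion is applied in practice to a computable list of submodels, which is called pathconsistent if it contains the true model with probability tending to one. Kim and Jeon regard the extra factor $\sqrt s$ required by the thresholded Lasso as a defect, and turn to nonconvex penalties to remove it. We show that, for the quantile loss and under a standard lattice assumption, no polynomial-time algorithm can reduce this factor by a power of $n$ (Theorem 5).

For example, let $s=\sqrt n$ and let $p$ be polynomial in $n$. Up to factors $n^{o(1)}$, the required signal strength is $n^{-1/2}$ for mean regression, $n^{-3/8}$ for median regression, and $n^{-1/4}$ for median regression in polynomial time. The computational lower bounds for sparse regression in [9, 25] use ill-conditioned designs. Ours uses independent standard normal covariates, and it persists when there is no support to search for.

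Several earlier ideas enter the proofs. Knight [14] showed in fixed dimension that a jump in the density makes quantile regression asymptotically nonlinear. For a general Lipschitz functional of a $d$-dimensional mean, the rate $\sqrt{d/n}$ cannot be improved (see [15]). We improve it here by showing that the quantile score is almost rotationally symmetric outside about $\sqrt d$ directions. The proof is the energy increment argument of weak regularity lemmas [8, 21], and averaging over the complement of a subspace of Gaussian space also appears in [5]. The symmetric approximation is fitted by minimum distance, as in [23]. The rate $d^{1/4}/\sqrt n$ is familiar from Gaussian signal detection [10], and the exponent $3/4$ is that of Bahadur's remainder [1]. The hardness proof starts from the continuous learning with errors problem [4], which was applied to other learning problems in [6, 19]. Its splitting of a Gaussian secret is related to the treatment of Gaussian hints in [11].

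Section 2 describes the model and bounds the error of the GIC. Section 3 constructs the new estimator and selection procedure. Section 4 gives necessary conditions, and Section 5 treats pathconsistency in polynomial time. Section 6 contains concluding remarks. Three technical proofs are in the Appendix.

## 2. GICs and the quantile loss

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in R^p\times R$, where $y=x'\beta^*+\varepsilon$. The true model is $\pi^*=\{j:\beta_j^*\ne0\}$. The integers $p$ and $s\ge1$ may depend on $n$. We use the following regularity conditions.

(C1) $x\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[\rho_*,\rho^*]$.

(C2) $\Pr(\varepsilon\le0\mid x)=\tau$. Given $x$, the error has a density $f_x\le L$, and $f_x(t)\ge\alpha_1$ for $|t|\le\alpha_2$.

(C3) $|\pi^*|\le s$, $p\ge n$ and $s\log p/n\to0$.

The numbers $\tau\in(0,1)$ and $\rho_*,\rho^*,\alpha_1,\alpha_2,L>0$ are fixed. Procedures may use them and $s$, and the constants $c,C$ depend only on them. Condition (C2) is the error condition in Section 4.3 of [12], with an upper bound added. The dependence of $f_x$ on $x$ is arbitrary.

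Let $\mathcal P_n(\mu)$ be the class of distributions satisfying (C1)–(C3) with $\min_{j\in\pi^*}|\beta_j^*|\ge\mu$. Let $\mathcal Q_d$ be the class with $d$ covariates satisfying (C1) and (C2), with no restriction on $\beta^*$. A procedure $\hat\pi$ is *consistent* over a class if $\Pr(\hat\pi=\pi^*)\to1$ uniformly over it. The phrase "with high probability" (probability tending to one) and the symbol $O_p$ are also meant uniformly. We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $u_n\gg v_n$ when $u_n/v_n\to\infty$.

Let $R_n(\beta)=n^{-1}\sum_i l_\tau(y_i-x_i'\beta)$, where $l_\tau(u)=u\{\tau-I(u<0)\}$. Let $\hat\beta_\pi$ minimize $R_n$ among vectors supported on $\pi$. The GIC with penalty $\lambda_n>0$ selects

$$\hat\pi_{\lambda_n}=\operatorname*{argmin}_{|\pi|\le s}\ R_n(\hat\beta_\pi)+\lambda_n|\pi|.$$

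Write $R_n(\beta^*+\Delta)-R_n(\beta^*)=D(\Delta)+G_n(\Delta)$, where $D(\Delta)$ is the expectation of the left side. If $F_x$ is the distribution function of $f_x$, then (C1) and (C2) give, for a constant $c_0>0$,

$$D(\Delta)=\mathrm E\int_0^{x'\Delta}\{F_x(t)-\tau\}\,dt\ \ge\ c_0\min(\|\Delta\|^2,\|\Delta\|). \tag{2.1}$$

Let $K$ be a subset of the centered ball of radius $r$. The loss is 1-Lipschitz, so symmetrization and contraction ([16], Lemma 6.3 and Theorem 4.12) bound the moment generating function of $\sup_K|G_n|$ by that of $4\sup_K|x'\Delta|/\sqrt n$. Gaussian concentration then gives

$$\Pr\Big\{\sup_K|G_n|>\frac{C}{\sqrt n}\Big(\mathrm E\sup_K|x'\Delta|+r\sqrt t\Big)\Big\}\le e^{-t}. \tag{2.2}$$

In particular, over $\mathcal Q_d$ with $d\to\infty$ and $d/n\to0$, with high probability every minimizer $\tilde\beta$ of $R_n$ satisfies

$$\|\tilde\beta-\beta^*\|\le C\sqrt{d/n}. \tag{2.3}$$

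Indeed, (2.1) and (2.2) with $t=d$ show that the convex function $D+G_n$ is positive on the sphere of that radius.

The next lemma, proved in the Appendix, is the corresponding bound for the GIC.

**Lemma 1.** *There is a constant $C_1$ with the following property. If $\lambda_n\ge C_1\log p/n$, $s\lambda_n\to0$ and $\mu_n^2\ge C_1\lambda_n$, then with high probability over $\mathcal P_n(\mu_n)$, the model $\hat\pi=\hat\pi_{\lambda_n}$ satisfies*

$$\|\hat\beta_{\hat\pi}-\beta^*\|^2+\lambda_n|\hat\pi\,\triangle\,\pi^*|\le C_1(s+\log p)/n .$$

When $s=o(\sqrt n)$, the GIC with $\lambda_n=2C_1(s+\log p)/n$ is therefore consistent at signal strength $C\sqrt{(s+\log p)/n}$.

## 3. Sufficient conditions for selection consistency

Our procedures split the sample into a bounded number of equal parts. This changes only constants, so we treat each part as having size $n$. Each step is analyzed conditionally on the earlier parts.

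### 3.1. Approximate symmetry of the score

In this subsection, $x$ is standard normal of any dimension, and $y=x'\delta^*+\varepsilon$ satisfies (C2) with $\|\delta^*\|\le r$. This is the situation after subtracting an initial fit and whitening the covariates. For a bounded measurable function $g$, define

$$\Psi_g(\delta)=\mathrm E\Big\{x\int_0^{x'\delta}g(x,t)\,dt\Big\},\qquad \psi_{\delta,u}(x,t)=(u'x)\{I(t\le x'\delta)-I(t\le0)\}.$$

Let $g^*(x,t)=f_x(t-x'\delta^*)$ be the conditional density of $y$. Then $u'\Psi_{g^*}(\delta)=\mathrm E\psi_{\delta,u}(x,y)$, and the quantile restriction gives

$$\Psi_{g^*}(\delta^*)=w^*,\qquad\text{where}\quad w^*=\mathrm E[x\{\tau-I(y\le0)\}].$$

The vector $w^*$ has the unbiased estimator

$$z=\frac1n\sum_{i=1}^nx_i\{\tau-I(y_i\le0)\}. \tag{3.1}$$

For each unit vector $u$, the variable $u'(z-w^*)$ has variance at most $1/n$ and is sub-Gaussian with variance proxy $C/n$.

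Solving $\Psi_{g^*}(\delta)=z$ would not be accurate enough, even if $g^*$ were known. The noise in $z$ has length of order $\sqrt{d/n}$ in dimension $d$, and a nonlinear map can turn that length into an error in one coordinate. We avoid this by using a symmetry.

Let $\mathcal G_k$ be the set of pairs $(V,g)$ in which $V$ is a subspace of dimension at most $2k$, and $g$ takes values in $[\alpha_1,L]$ and depends on $x$ only through the projection $P_Vx$. We need three elementary facts.

(a) If $0\le g\le L$, then $\Psi_g(0)=0$ and $\Psi_g$ is $L$-Lipschitz. If also $g\ge\alpha_1$, then
$$(\delta-\tilde\delta)'\{\Psi_g(\delta)-\Psi_g(\tilde\delta)\}\ge\alpha_1\|\delta-\tilde\delta\|^2,$$
so $\Psi_g$ is a bijection with a $1/\alpha_1$-Lipschitz inverse.

(b) If $(V,g)\in\mathcal G_k$, then $\Psi_g(O\delta)=O\Psi_g(\delta)$ for every orthogonal matrix $O$ that fixes $V$ pointwise.

(c) If $(V,g)\in\mathcal G_k$, Gaussian integration by parts on $V^\perp$ gives $P_{V^\perp}\Psi_g(\delta)=aP_{V^\perp}\delta$, where $a=\mathrm Eg(x,x'\delta)\in[\alpha_1,L]$. Hence $\Psi_g(\delta)=a\delta+v$ with $v\in V$ and $\|v\|\le2L\|\delta\|$.

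Every score is close to one with this symmetry, with an error that does not depend on the dimension.

**Lemma 2.** *Let $g$ take values in $[\alpha_1,L]$. For every $r>0$ and integer $k\ge1$, there is $(V,g_V)\in\mathcal G_k$ such that*

$$\sup_{\|\delta\|\le r}\|\Psi_g(\delta)-\Psi_{g_V}(\delta)\|\le4Lr/\sqrt k .$$

**Proof.** Use the inner product
$$\langle g_1,g_2\rangle=\mathrm E\int g_1(x,t)g_2(x,t)e^{-|t|/r}dt,$$
with norm $\|\cdot\|_*$. Then $\|g\|_*^2\le2L^2r$. For a subspace $V$, let $g_V(x,t)=\mathrm E\{g(x,t)\mid P_Vx\}$. This is the orthogonal projection of $g$ onto the functions of $(P_Vx,t)$, and it takes values in $[\alpha_1,L]$.

Put $\tilde\psi_{\delta,u}=e^{|t|/r}\psi_{\delta,u}$, so that $u'\Psi_g(\delta)=\langle g,\tilde\psi_{\delta,u}\rangle$. For $\|\delta\|\le r$ and $\|u\|=1$, the Cauchy–Schwarz inequality gives

$$\|\tilde\psi_{\delta,u}\|_*^2\le r\,\mathrm E\{(u'x)^2e^{|x'\delta|/r}\}\le r(3\cdot2e^2)^{1/2}\le7r .$$

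Start from $V=\{0\}$. If the claimed bound fails for $V$, choose such $\delta$ and $u$ with $\langle g-g_V,\tilde\psi_{\delta,u}\rangle>4Lr/\sqrt k$, and let $W=V+\operatorname{span}(\delta,u)$. Since $\tilde\psi_{\delta,u}$ is a function of $(P_Wx,t)$, this inner product equals $\langle g_W-g_V,\tilde\psi_{\delta,u}\rangle$. Consequently

$$\|g_W\|_*^2-\|g_V\|_*^2=\|g_W-g_V\|_*^2>\frac{16L^2r}{7k}>\frac{2L^2r}{k}.$$

Replace $V$ by $W$ and repeat. The squared norms never exceed $2L^2r$, so the process stops in fewer than $k$ steps. $\square$

The approximation can be learned from data. The proof of the next lemma is in the Appendix.

**Lemma 3.** *Suppose that $r\to0$ and $nr^2\to\infty$. Let $\mathcal B$ be a known subset of the centered ball of radius $r$ that contains $\delta^*$, and let $\mathcal U$ be a known subset of the unit ball. Suppose that $\mathcal B/r$ and $\mathcal U$ contain $\epsilon$-nets of size at most $(3/\epsilon)^{nr^2}$ for all $\epsilon\in(0,1]$. Then for any $k=k_n\ge1$ there is an estimator $(\hat V,\hat g)\in\mathcal G_k$ such that, with high probability,*

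$$\sup_{u\in\mathcal U}|u'\{\Psi_{\hat g}(\delta^*)-w^*\}|\le C(r/\sqrt k+r^{3/2}).$$

### 3.2. Estimation in a given submodel

**Theorem 1.** *Suppose that $d\to\infty$ and $d/n\to0$. There is an estimator $\hat\beta$ such that over $\mathcal Q_d$, for any $M=M_n$ nonrandom unit vectors $u_1,\dots,u_M$,*

$$\max_{j\le M}|u_j'(\hat\beta-\beta^*)|=O_p\Big(\sqrt{\frac{\log(2M)}{n}}+\nu(d)\Big).$$

*In particular, a given coefficient is estimated with error $O_p(\nu(d))$.*

**Proof.** By a linear change of variables, we may take $\Sigma=I$. Compute the quantile regression estimator $\tilde\beta$ on the first part of the sample, and subtract $x_i'\tilde\beta$ from all other responses. By (2.3), we are in the setting of Section 3.1 with $\delta^*=\beta^*-\tilde\beta$ and $r=C\sqrt{d/n}$, where $C\ge1$.

On the second part, apply Lemma 3 with $k=\lceil\sqrt d\rceil$, taking $\mathcal B$ and $\mathcal U$ to be the full balls. Write $V=\hat V$ and $P^\perp=P_{V^\perp}$. By (a), with high probability,

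$$\|\Psi_{\hat g}^{-1}(w^*)-\delta^*\|\le C\nu(d). \tag{3.2}$$

For $v\in V$, $t\ge0$ and a unit vector $e\perp V$, fact (c) shows that

$$\Psi_{\hat g}^{-1}(v+te)=A(v,t)+B(v,t)e,\qquad A(v,t)\in V,\quad0\le B(v,t)\le t/\alpha_1 .$$

By (b), the functions $A$ and $B$ do not depend on $e$. By (a), they are $1/\alpha_1$-Lipschitz. Write $w^*=v^*+t^*e^*$ in this form. The nonlinear part of the inverse involves only $v^*$ and $t^*$, and both can be estimated accurately.

Let $z$ and $\tilde z$ be the statistics (3.1) from the third and fourth parts, with errors $\xi=z-w^*$ and $\tilde\xi=\tilde z-w^*$. Define

$$\hat v=P_Vz,\qquad \hat t=\{\max(z'P^\perp\tilde z,0)\}^{1/2},\qquad\hat\eta=B(\hat v,\hat t)/\hat t,$$

with $\hat\eta=0$ if $\hat t=0$. Then $0\le\hat\eta\le1/\alpha_1$ and $\hat\eta\hat t=B(\hat v,\hat t)$. The estimator is

$$\hat\beta=\tilde\beta+\hat\delta,\qquad \hat\delta=A(\hat v,\hat t)+\hat\eta P^\perp z .$$

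We have $\mathrm E\|\hat v-v^*\|^2\le2k/n$. Also $|\hat t^2-t^{*2}|\le t^*Z_1+Z_2$, where
$$Z_1=|e^{*\prime}(\xi+\tilde\xi)|,\qquad Z_2=|\xi'P^\perp\tilde\xi|.$$
By independence, $\mathrm EZ_1^2\le2/n$ and $\mathrm EZ_2^2\le d/n^2$. Since
$$|\hat t^2-t^{*2}|\ge|\hat t-t^*|\max(t^*,|\hat t-t^*|),$$
it follows that $|\hat t-t^*|\le Z_1+\sqrt{Z_2}$. Thus

$$\|\hat v-v^*\|+|\hat t-t^*|=O_p(d^{1/4}/\sqrt n). \tag{3.3}$$

Finally,

$$\begin{aligned}\hat\delta-\Psi_{\hat g}^{-1}(w^*)={}&\{A(\hat v,\hat t)-A(v^*,t^*)\}\\&+\{B(\hat v,\hat t)-B(v^*,t^*)+\hat\eta(t^*-\hat t)\}e^*+\hat\eta P^\perp\xi .\end{aligned}$$

By (3.3), the first two terms have norm $O_p(d^{1/4}/\sqrt n)$. In the third, $\hat\eta$ is bounded and $\max_j|u_j'P^\perp\xi|=O_p(\sqrt{\log(2M)/n})$. Combining these bounds with (3.2) proves the theorem. $\square$

**Remark 1.** Theorem 1 does not require $\Sigma$ to be known. Whiten with the sample covariance of a further part. Then $x=Sx^\circ$, where $x^\circ$ is standard normal, $S$ is symmetric, and $\|S-I\|\le Cr$ with high probability. If $g^*$ is the conditional density given $x^\circ$, then $\mathrm E\psi_{\delta,u}(x,y)=u'S\Psi_{g^*}(S\delta)$. This differs from $u'\Psi_{g^*}(\delta)$ by at most $Cr^2$, which is absorbed in Lemma 3. The other steps change only in their constants.

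### 3.3. Selection

**Theorem 2.** *Under (C1)–(C3), there is an estimator $\hat\beta$ such that, whenever $\mu_n\gg\mu_n^*$,*

$$\max_{j\le p}|\hat\beta_j-\beta_j^*|=O_p(\mu_n^*)\quad\text{over }\mathcal P_n(\mu_n).$$

*Hence $\{j:|\hat\beta_j|>t_n\}$ is consistent over $\mathcal P_n(\mu_n)$ for any threshold with $\mu_n^*\ll t_n\le\mu_n/2$.*

**Proof.** Put $m=s+\log p$. Then $m\to\infty$, $m/n\to0$ and $\nu(m)\le2\mu_n^*$. We first find a set of at most $10m$ covariates that contains $\pi^*$.

*Step 1.* Apply the GIC with $\lambda_n=C_1\log p/n$ to the first part, obtaining a model $\pi_0$ and its fit $\tilde\beta$. By Lemma 1, with high probability,
$$\|\tilde\beta-\beta^*\|^2\le C_1m/n,\qquad|\pi^*\setminus\pi_0|\le m/\log p.$$
In the next two parts, subtract this fit and whiten the covariates, so that $\delta^*=\Sigma^{1/2}(\beta^*-\tilde\beta)$.

*Step 2.* Let $r=C\sqrt{m/n}$. Let $\mathcal B$ consist of the vectors $\delta$ with $\|\delta\|\le r$ for which $\Sigma^{-1/2}\delta$ has at most $m/\log p$ nonzero entries outside $\pi_0$. This set is a union of at most $e^m$ balls of dimension at most $2m$. Let $\mathcal U=\{u_1,\dots,u_p\}$ consist of the columns of $\sqrt{\rho_*}\,\Sigma^{-1/2}$. For large $C$, the conditions of Lemma 3 hold. Apply it to the second part with $k=\lceil\sqrt m\rceil$, so that $r/\sqrt k+r^{3/2}\le C\mu_n^*$. Define

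$$\pi_1=\{j:\|P_{\hat V}u_j\|^2\ge1/k\}.$$

Since $\sum_j\|P_{\hat V}u_j\|^2=\rho_*\operatorname{tr}(P_{\hat V}\Sigma^{-1})\le2k$, we have $|\pi_1|\le2k^2\le8m$.

*Step 3.* Compute $z$ from the third part. By Lemma 3 and the sub-Gaussian bound for $z$, with high probability,
$$\max_j|u_j'\{z-\Psi_{\hat g}(\delta^*)\}|\le C\mu_n^*.$$
By (c), $\Psi_{\hat g}(\delta^*)=a\delta^*+v$, where $a\ge\alpha_1$, $v\in\hat V$ and $\|v\|\le2Lr$. For $j\notin\pi_0\cup\pi_1$, we have $u_j'\delta^*=\sqrt{\rho_*}\beta_j^*$ and $|u_j'v|\le2Lr/\sqrt k$. Therefore

$$\max_{j\notin\pi_0\cup\pi_1}|u_j'z-a\sqrt{\rho_*}\,\beta_j^*|\le C\mu_n^* .$$

Let $\pi_2$ contain the $s$ indices outside $\pi_0\cup\pi_1$ with the largest values of $|u_j'z|$. Since $\mu_n\gg\mu_n^*$, with high probability $\pi^*\subset\pi_0\cup\pi_1\cup\pi_2$.

*Step 4.* Enlarge this union by a fixed rule to a set $\pi$ of size $d=\lceil10m\rceil$. When $\pi\supset\pi^*$, the law of $(x_\pi,y)$ belongs to $\mathcal Q_d$, because averaging over the other covariates preserves (C2). Apply Theorem 1 to the remaining data and the $d$ coordinate directions, and set $\hat\beta_j=0$ outside $\pi$. The largest error is $O_p(\sqrt{\log(2d)/n}+\nu(d))=O_p(\mu_n^*)$. $\square$

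## 4. Necessary conditions for selection consistency

The negative results are stated for the *standard case*, in which

$$\Sigma=I,\qquad\tau=1/2,\qquad\alpha_1=1/40,\qquad\alpha_2=L=1.$$

They hold for every larger class, including the class with no upper bound on the density. We write $T_n=2\sqrt{\log n}$. A standard normal variable exceeds $T_n$ in absolute value with probability at most $2n^{-2}$.

### 4.1. Arbitrary procedures

The following proposition is proved in the Appendix, with one construction for each term of $\nu(d)$.

**Proposition 1.** *In the standard case, let $1\le d\le n/\log^2n$ with $n$ large, and write the covariates as $(x_0,x)\in R\times R^d$. There are a number $\theta\in[c\,\nu(d)/\sqrt{\log n},\,1/2]$ and two priors on $\mathcal Q_{d+1}$ with the following properties.*

1. *The coefficient of $x_0$ is $0$ under the first prior and $\theta$ under the second.*
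2. *All other coefficients lie in $[-1/2,1/2]$.*
3. *The two marginal laws of the sample are at total variation distance at most $1/2$.*

**Theorem 3.** *In the standard case, there is $c>0$ such that the following hold for large $n$.*

(i) *If $s\le n/\log^2n$ and*
$$\mu\le c\Big\{\sqrt{\frac{\log p}{n}}+\frac{\nu(s)}{\sqrt{\log n}}\Big\},$$
*then every selection procedure fails with probability at least $1/4$ under some member of $\mathcal P_n(\mu)$.*

(ii) *If $2\le d\le n/\log^2n$, then every estimator of $\beta_1^*$ has error at least $c\,\nu(d)/\sqrt{\log n}$ with probability at least $1/4$ under some member of $\mathcal Q_d$.*

**Proof.** Any test between the two priors of Proposition 1 has an error probability of at least $1/4$. This proves (ii).

For (i), it suffices to treat the two terms separately. For the first, apply Fano's inequality to the $p$ models with standard normal errors and a single nonzero coefficient equal to $\frac12\sqrt{\log p/n}$. Their pairwise Kullback–Leibler divergences equal $\frac14\log p$. The second term matters only when $s\ge2$. Apply Proposition 1 with $d=s-1$, add $1$ to each coefficient of $x$, and append independent noise covariates. These operations preserve the total variation distance. The resulting priors are supported on $\mathcal P_n(\theta)$ and have different true models. $\square$

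### 4.2. The GIC

**Theorem 4.** *In the standard case, suppose that $s\to\infty$ and (C3) holds.*

(i) *For some member of $\mathcal Q_s$, with high probability every minimizer $\tilde\beta$ of $R_n$ satisfies $\tilde\beta_1-\beta_1^*\le-\frac1{10}\sqrt{s/n}$.*

(ii) *For no sequence $\lambda_n$ is the GIC consistent over $\mathcal P_n(\frac1{20}\sqrt{s/n})$.*

**Proof.** Let $\sigma=\sqrt{s/n}$ and $F_x(t)=\Phi\{t+\frac12\operatorname{sgn}(x_1)|t|\}$, where $x_1$ denotes the first covariate. This law satisfies (C2). With $s$ covariates, Knight's identity [14] reads

$$R_n(\beta^*+\Delta)-R_n(\beta^*)=\xi'\Delta+\frac1n\sum_{i=1}^n\int_0^{x_i'\Delta}\{I(\varepsilon_i\le t)-I(\varepsilon_i\le0)\}\,dt,$$

where $\xi=n^{-1}\sum_ix_i\{I(\varepsilon_i\le0)-1/2\}\sim N(0,I/(4n))$.

Fix any constant $C$ and let $\|\Delta\|\le C\sigma$. Each integral has mean $D(\Delta)$, and its $j$th absolute moment is at most $\mathrm E|x'\Delta|^{j+1}\le j!(C'\sigma)^j\sigma$. Bernstein's inequality on a $\sigma^3$-net of the ball bounds the deviation of their average by
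$$O_p\{\sigma^{5/2}\log^{1/2}(1/\sigma)+\sigma^3\log(1/\sigma)\}.$$
The average and its mean are $O_p(1)$-Lipschitz in $\Delta$. Hence, uniformly on the ball,

$$R_n(\beta^*+\Delta)-R_n(\beta^*)=\xi'\Delta+D(\Delta)+o_p(\sigma^2). \tag{4.1}$$

Let $\tilde\Delta=\tilde\beta-\beta^*$ and $H=\xi+\nabla D(\tilde\Delta)$. The gradient $\nabla D$ is 1-Lipschitz and vanishes at zero, so by (2.3) both vectors have norm $O_p(\sigma)$. Moving from $\tilde\Delta$ to $\tilde\Delta-H$ lowers $\xi'\Delta+D(\Delta)$ by at least $\|H\|^2/2$. By (4.1) and minimality, $\|H\|=o_p(\sigma)$. It follows that

$$\|\tilde\Delta\|\ge\|\xi\|-\|H\|=\sigma/2+o_p(\sigma),\qquad\{\nabla D(\tilde\Delta)\}_1=H_1-\xi_1=o_p(\sigma).$$

On the other hand,

$$\{\nabla D(\Delta)\}_1=\phi(0)\{\Delta_1+\tfrac12\mathrm E|x_1||x'\Delta|\}+O(\|\Delta\|^3).$$

The expected absolute product of two jointly standard normal variables is smallest under independence, so $\mathrm E|x_1||x'\Delta|\ge0.6\|\Delta\|$. Thus $\tilde\Delta_1\le-0.15\sigma+o_p(\sigma)$, which proves (i).

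For (ii), let $\mu=\sigma/20$. Consider the two models whose first $s$ coefficients are $(0,1,\dots,1)$ and $(\mu,1,\dots,1)$ and whose other coefficients vanish. Generate both from the same $(x_i,\varepsilon_i)$. Let $M(t)$ be the minimum of $R_n(\beta^*+\Delta)$ over $\Delta$ supported on $\{1,\dots,s\}$ with $\Delta_1=t$. This convex function is the same in both models.

Correct selection in the first model requires $M(0)-\min M\le\lambda_n$. Correct selection in the second requires $M(-\mu)-\min M\ge\lambda_n$. By (i), with high probability all minimizers of $M$ are at most $-2\mu$, and then $M(-\mu)<M(0)$. On this event the two requirements are incompatible. $\square$

Together with Lemma 1 and Theorem 3, this shows that the GIC needs signals of exactly the order $\sqrt{(s+\log p)/n}$ when $s=o(\sqrt n)$.

## 5. Pathconsistency in polynomial time

An algorithm that outputs a list of submodels is *pathconsistent* over a class if its list contains $\pi^*$ with high probability. This covers solution paths, their thresholded versions, and procedures that output a single model.

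### 5.1. The Lasso

The rate in the next proposition is that of [2] and of Theorem 5 in [12]. We include a short proof under the present conditions.

**Proposition 2.** *Under (C1)–(C3), let $\hat\beta$ minimize $R_n(\beta)+\lambda|\beta|_1$, where $\lambda=C\sqrt{\log p/n}$ with $C$ large. The sets $\{j:|\hat\beta_j|>t\}$, $t>0$, are pathconsistent over $\mathcal P_n(C'\sqrt{s\log p/n})$ for a constant $C'$.*

**Proof.** Let $r=4\lambda s/c_0$. By (2.2) with $t=\log p$, with high probability $|G_n(\Delta)|\le\lambda r/2$ whenever $|\Delta|_1\le r$. For $|\Delta|_1=r$ and large $n$, the objective at $\beta^*+\Delta$ then exceeds its value at $\beta^*$ by at least

$$c_0\min(\|\Delta\|^2,\|\Delta\|)-\lambda r/2+\lambda(r-2\sqrt s\|\Delta\|)\ge\lambda r/2-\lambda^2s/c_0>0 .$$

By convexity, $|\hat\beta-\beta^*|_1<r$. Minimality now gives $D(\hat\beta-\beta^*)\le3\lambda r/2$, so $\|\hat\beta-\beta^*\|\le C\lambda\sqrt s$ by (2.1). Thresholding at this level recovers $\pi^*$ when $C'$ is large. $\square$

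### 5.2. Arbitrary algorithms

In the continuous learning with errors problem in dimension $N$, one observes polynomially many independent pairs $(\tilde x_i,\vartheta_i)$ with $\tilde x_i\sim N(0,I_N)$. The task is to distinguish two cases.

- In the *null case*, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $\tilde x_i$.
- In the *planted case*, $\vartheta_i=6\sqrt N\,w'\tilde x_i+e_i \pmod{2\pi}$. Here $w$ is a uniformly random unit vector common to all pairs, and the $e_i$ are independent standard normal variables.

We use the following assumption.

(H) No randomized algorithm running in time polynomial in $N$ distinguishes these cases with both error probabilities tending to zero.

In the notation of Bruna, Regev, Song and Tang [4], this problem is $\mathrm{CLWE}_{\beta,\gamma}$ with $\beta=(2\pi)^{-1/2}$ and $\gamma=6\sqrt{N/(2\pi)}$. They prove that if $\beta\in(0,1)$, $\gamma\ge2\sqrt N$ and $\gamma/\beta$ is polynomially bounded, then the worst-case lattice problems GapSVP and SIVP, with approximation factor $\tilde O(N/\beta)$, reduce to $\mathrm{CLWE}_{\beta,\gamma}$ in quantum polynomial time. Thus (H) holds unless these lattice problems have polynomial-time quantum algorithms. As is customary for this problem, we describe algorithms in real arithmetic.

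**Theorem 5.** *Assume (H) and consider the standard case. Let $s=\lfloor n^a\rfloor$ and $p=\lfloor n^A\rfloor$ for rational numbers $0<a<1\le A$. Let $\mu_n=n^{-\epsilon}\sqrt{s/n}$ for any fixed $\epsilon>0$.*

(i) *No randomized polynomial-time algorithm is pathconsistent over $\mathcal P_n(\mu_n)$.*

(ii) *No randomized polynomial-time estimator of a given coefficient has error at most $\mu_n/3$ with high probability over $\mathcal Q_s$.*

**Proof.** Decreasing $\epsilon$ strengthens both claims, so take it rational and smaller than $a$. Given $N$, let $n=\lceil N^{2/\epsilon}\rceil$. Put $k=N$ for (i) and $k=1$ for (ii), and set

$$d=s-k,\qquad v=\frac1{10n},\qquad h=\frac{\sqrt{vd}}{12\sqrt N},\qquad\theta=\frac h{4T_n}.$$

For large $N$, we have $d>N$ and
$$\theta/\sqrt k\ge c\sqrt{s/n}\big/(N\sqrt{\log n})\ge\mu_n.$$
We transform $n$ pairs $(\tilde x_i,\vartheta_i)$ into a regression sample in polynomial time. The transformation stops on two events of probability $o(1)$, so the distributional statements below hold up to $o(1)$ in total variation.

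*Step 1: a Gaussian secret.* Draw $\ell^2\sim144N\chi_d^2/d$, and stop if $\ell^2<36N$. Append $d-N$ independent standard normal coordinates to each $\tilde x_i$. Add $(\ell^2-36N)^{1/2}$ times the first new coordinate to $\vartheta_i$. Then apply one uniformly random orthogonal matrix to all the extended vectors, and call the results $x_i$.

These vectors are independent $N(0,I_d)$. In the planted case, the new secret has length $\ell$ and a uniform direction, and $h^2\ell^2\sim v\chi_d^2$. Therefore

$$\vartheta_i=x_i'b_1/h+e_i\pmod{2\pi},\qquad b_1\sim N(0,vI_d),$$

with $b_1$ independent of the $x_i$ and $e_i$. In the null case the angles remain uniform and independent of the $x_i$. For the analysis of that case, we introduce an independent $b_1\sim N(0,vI_d)$.

*Step 2: the responses.* Let $X$ have rows $x_i'$, and stop if $\|X\|^2>5n$. Draw $b_2\sim N(0,vI_d)$ and $\eta\sim N(0,I_n-2vXX')$, independently of each other and of all earlier variables given $X$. Set

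$$y=2Xb_2+\eta,\qquad\omega_i=(y_i-x_i'b_2)/h-\vartheta_i .$$

Let $b=b_1+b_2$ and $\zeta=y-Xb=X(b_2-b_1)+\eta$. The vector $b_2-b_1\sim N(0,2vI_d)$ is independent of $(X,b)$. Hence $\zeta\sim N(0,I_n)$ given $(X,b)$.

We have thus generated a regression with coefficient vector $b$ without knowing $b$. In the planted case we also know the noisy phases of its errors, since $\omega_i=\zeta_i/h-e_i\pmod{2\pi}$. In the null case the $\omega_i$ are independent uniform angles, independent of $(X,b,y)$.

*Step 3: a covariate that moves the median.* Define
$$J(t)=-\int_{-\infty}^t\phi(u)\sin(u/h)\,du.$$
This function is even. Two integrations by parts give $J(t)=h\phi(t)\cos(t/h)+O(h^2)$. Let

$$\kappa(u)=e^{1/2}\,\frac{\Phi(\theta u)-1/2}{J(\theta u)}\quad\text{for }|u|\le T_n,\qquad\kappa(u)=0\quad\text{otherwise}.$$

Then $\kappa$ is odd, and $|\kappa|\le e^{1/2}/\{4\cos(1/4)\}+o(1)<1/2$. Draw $x_{0i}$ from the density $\phi(u)\{1+\kappa(u)\sin\omega_i\}$.

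In the null case the $x_{0i}$ are independent standard normal variables, independent of $(X,b,y)$. In the planted case, averaging over $e_i$ shows that the pairs $(x_{0i},\zeta_i)$ are independent, and independent of $(X,b)$, with density

$$\phi(u)\phi(t)\{1+e^{-1/2}\kappa(u)\sin(t/h)\}.$$

So $x_{0i}$ is again standard normal, and the conditional density of $\zeta_i$ lies between $\phi/2$ and $3\phi/2$. For $|u|\le T_n$,

$$\Pr(\zeta_i\le\theta u\mid x_{0i}=u)=\Phi(\theta u)-e^{-1/2}\kappa(u)J(\theta u)=1/2 .$$

Replacing the conditional law of $\zeta_i$ by $N(\theta u,1)$ when $|u|>T_n$ changes the law of the sample by at most $2/n$. Also $|b|_\infty\le1/2$ with high probability.

Add $\sum_{j\le d}x_{ij}$ to each $y_i$. The sample is now drawn from a mixture of members of $\mathcal Q_{d+1}$, with the coefficients of $x$ in $[1/2,3/2]$. The coefficient of $x_0$ is $\theta$ in the planted case and $0$ in the null case. With $k=1$, an estimator as in (ii) would distinguish the cases. This proves (ii).

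*Step 4: hiding many variables.* For (i), draw a uniformly random $k$-subset $S$ of $\{d+1,\dots,p\}$. Let $u_S\in R^{p-d}$ be its indicator vector divided by $\sqrt k$. Take the last $p-d$ covariates of observation $i$ to be
$$x_{0i}u_S+(I-u_Su_S')g_i,$$
where the $g_i$ are new independent standard normal vectors.

In the planted case, the sample is drawn from a mixture of members of $\mathcal P_n(\mu_n)$ with true model $\{1,\dots,d\}\cup S$. A pathconsistent algorithm lists this set with probability tending to one. In the null case the sample is independent of $S$. The list has polynomial length, while there are $\binom{p-d}{N}\ge n^{N/3}$ choices of $S$. The set is therefore listed with probability tending to zero. Checking whether it is listed contradicts (H). $\square$

For these $s$ and $p$, the ratio $\mu_n^*/\sqrt{s/n}$ is $O(s^{-1/4}+(s/n)^{1/4})$. Hence, for small $\epsilon$, both tasks in Theorem 5 are statistically possible by Theorems 1 and 2.

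**Remark 2.** Theorems 3 and 5 extend to every $\tau$, with $\alpha_1=\min(\tau,1-\tau)/20$. All the models used have $|\beta^*|_\infty\le2$. For $\tau<1/2$, replace each response independently, with probability $1-2\tau$, by $2|x|_1+U$, where $U$ is uniform on $(0,1)$. The conditional median then becomes the conditional $\tau$th quantile, and (C2) holds. The case $\tau>1/2$ is symmetric.

**Remark 3.** The gap does not depend on jumps in the density. Multiplying $\theta$ by $h^\gamma$ in the proof of Theorem 5 makes $\kappa=O(h^\gamma)$. The conditional densities then have a bounded Hölder norm of order $\gamma\in(0,1)$, and the conclusions hold with $\mu_n=n^{-\epsilon}(s/n)^{(1+\gamma)/2}$. If $\gamma<1/2$, $a\ge1/2$ and $\epsilon$ is small, this still exceeds $\mu_n^*$ by a power of $n$.

## 6. Concluding remarks

Some restriction on the size of the true model in the quantile result of [12] is unavoidable. Without smoothness, no procedure can select at signal strength of order $\sqrt{\log p/n}$ once $s\gg\log^2p\,\log^2n$. The oracle quantile regression estimator, which is the usual benchmark, also ceases to be rate optimal for individual coefficients. Under (H) it is nevertheless optimal among polynomial-time estimators up to factors $n^{o(1)}$, as is the thresholded Lasso among polynomial-time selection methods.

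Three questions remain open. First, the statistical upper and lower bounds differ by at most a factor $\sqrt{\log n}$, and we have not determined the exact logarithmic terms. Second, the upper bounds use Gaussian covariates and a bounded density, and the screening step of Theorem 2 uses $\Sigma$. We do not claim them for general designs under the sparse Riesz condition. Third, for Hölder densities of order below $1/2$, Remark 3 establishes a computational gap, but we have not determined the statistical threshold for all $s$.

## APPENDIX

### A.1. Proof of Lemma 1

Let $\pi\supset\pi^*$ with $|\pi\setminus\pi^*|=k\le s$, and let $r\in[1/n,1]$ be a power of $1/2$. Apply (2.2) to the vectors supported on $\pi$ with norm at most $r$, taking $t=(k+2)\log p$. A union bound over $\pi$ and $r$ shows that, with high probability,

$$|G_n(\Delta)|\le C(\|\Delta\|+1/n)\sqrt{\{s+(k+1)\log p\}/n} \tag{A.1}$$

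for all $\|\Delta\|\le1$ having $k\le s$ nonzero entries outside $\pi^*$. The square root is $o(1)$ by (C3).

Let $\Delta=\hat\beta_{\hat\pi}-\beta^*$, $k_+=|\hat\pi\setminus\pi^*|$ and $k_-=|\pi^*\setminus\hat\pi|$. The definition of the GIC gives
$$D(\Delta)+G_n(\Delta)+\lambda_n(k_+-k_-)\le0.$$
Suppose that $\|\Delta\|>1$. By (2.1) and (A.1), $D+G_n$ is at least $c_0-o(1)$ at $\Delta/\|\Delta\|$, and hence at $\Delta$ by convexity. This contradicts $s\lambda_n\to0$. So $\|\Delta\|\le1$, and (A.1) yields

$$c_0\|\Delta\|^2+\lambda_n(k_+-k_-)\le\frac{c_0}4\|\Delta\|^2+C'\,\frac{s+(k_++1)\log p}{n}.$$

Also $\|\Delta\|^2\ge k_-\mu_n^2\ge C_1\lambda_nk_-$. If $C_1\ge\max(8/c_0,2C')$, we obtain

$$\frac{c_0}2\|\Delta\|^2+\frac{\lambda_n}2(k_++k_-)\le C'\,\frac{s+\log p}{n}.$$

The lemma follows by taking $C_1$ large enough. $\square$

### A.2. Proof of Lemma 3

For $0\le l\le l_0=\lceil\log_2(1/r)\rceil$, let $\mathcal N_l$ be the product of a $2^{-l}r$-net of $\mathcal B$ and a $2^{-l}$-net of $\mathcal U$. We may choose these with $\log|\mathcal N_l|\le C(l+1)nr^2$. Write $\mathbb P_n$ for the sample average.

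Suppose that $\delta,\tilde\delta$ lie in the ball of radius $r$ and $u,\tilde u$ in the unit ball, with $\|\delta-\tilde\delta\|\le\epsilon r$ and $\|u-\tilde u\|\le\epsilon\le1$. The conditional density of $y$ is at most $L$. Hence, for integers $j\ge2$,

$$\begin{aligned}\mathrm E|\psi_{\delta,u}-\psi_{\tilde\delta,\tilde u}|^j&\le2^jL\,\mathrm E\{|u'x|^j|x'(\delta-\tilde\delta)|+|(u-\tilde u)'x|^j|x'\tilde\delta|\}\\&\le j!\,C^j\epsilon r .\end{aligned}$$

By Bernstein's inequality ([3], Theorem 2.10), with probability at least $1-2e^{-t}$,
$$|(\mathbb P_n-\mathrm E)(\psi_{\delta,u}-\psi_{\tilde\delta,\tilde u})|\le C(\sqrt{\epsilon rt/n}+t/n).$$

Link each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$, and each point of $\mathcal N_0$ to $(0,0)$. At level $l$, take $t=C(l+1)nr^2$ with $C$ large. A union bound and summation along the links show that, with high probability,

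$$\max_{\mathcal N_{l_0}}|(\mathbb P_n-\mathrm E)\psi_{\delta,u}|\le C\sum_{l=0}^{l_0}\Big\{r^{3/2}\sqrt{(l+1)2^{-l}}+(l+1)r^2\Big\}\le Cr^{3/2}. \tag{A.2}$$

Choose $(\hat V,\hat g)\in\mathcal G_k$ to minimize

$$\max_{(\delta,u)\in\mathcal N_{l_0}}|u'\Psi_g(\delta)-\mathbb P_n\psi_{\delta,u}| \tag{A.3}$$

to within $r^2$. The vectors $\{u'\Psi_g(\delta)\}_{(\delta,u)\in\mathcal N_{l_0}}$ form a bounded subset of a finite-dimensional space. It therefore suffices to search a fixed finite subfamily of $\mathcal G_k$, and the choice is measurable.

The function $\bar g=\max(g^*,\alpha_1)$ differs from $g^*$ only where $|t-x'\delta^*|>\alpha_2$, and there by at most $\alpha_1$. For $\|\delta\|\le r$ and $\|u\|\le1$,

$$|u'\{\Psi_{\bar g}(\delta)-\Psi_{g^*}(\delta)\}|\le\alpha_1\mathrm E\{|u'x||x'\delta|\,I(|x'\delta|+|x'\delta^*|>\alpha_2)\}\le Cr^2 .$$

Lemma 2 applied to $\bar g$, together with (A.2), shows that the infimum of (A.3) is at most $C(r/\sqrt k+r^{3/2})$. By (A.2) again, the same bound holds for $|u'\{\Psi_{\hat g}(\delta)-\Psi_{g^*}(\delta)\}|$ on $\mathcal N_{l_0}$. Both maps are $L$-Lipschitz and vanish at zero, so the bound extends to $\mathcal B\times\mathcal U$ at a cost of $4Lr2^{-l_0}\le4Lr^2$. Taking $\delta=\delta^*$ completes the proof. $\square$

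### A.3. Proof of Proposition 1

The first term of $\nu(d)$ is the larger one when $d\le\sqrt n$, and the second when $d>\sqrt n$.

**The case $d\le\sqrt n$.** Let $h=c_1d^{1/4}/\sqrt n$ for a small constant $c_1$, and let $\theta=h/(4T_n)$. With $Z$ an independent standard normal variable, define

$$\kappa(x_0)=\frac{\theta x_0\,I(|x_0|\le T_n)}{\mathrm E_Z|\theta x_0+hZ|},\qquad\Lambda(x_0,t)=t-\kappa(x_0)|t| .$$

The denominator is at least $h\mathrm E|Z|$, so $|\kappa|\le1/2$. For coefficients $(\beta_0,b)$, generate $y$ from

$$\Lambda(x_0,y)=\Lambda(x_0,\beta_0x_0+x'b)+Z .$$

The map $\Lambda(x_0,\cdot)$ is increasing, with slopes in $[1/2,3/2]$. Thus the conditional median of $y$ is $\beta_0x_0+x'b$. The error density is at most $3\phi(0)/2$ and is at least $\phi(3/2)/2$ on $[-1,1]$, so (C2) holds.

The first prior is the point $(\beta_0,b)=(0,0)$. Under the second, $\beta_0=\theta$ and $b$ is uniform on $\{\pm h/\sqrt d\}^d$. Put $m_b=\Lambda(x_0,\theta x_0+x'b)$. The chi-squared divergence between the marginal laws satisfies

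$$1+\chi^2=\mathrm E_{b,\tilde b}\{\mathrm E\exp(m_bm_{\tilde b})\}^n,$$

where $b$ and $\tilde b$ are independent draws and the inner expectation is over the covariates.

By the choice of $\kappa$, $\mathrm E(m_b\mid x_0)=\theta x_0I(|x_0|>T_n)$, which has second moment $o(1/n)$. The normal variables $x'b$ and $x'\tilde b$ have correlation $\varrho=b'\tilde b/h^2$. A Hermite expansion gives
$$|\operatorname{Cov}(m_b,m_{\tilde b}\mid x_0)|\le|\varrho|\operatorname{Var}(m_b\mid x_0)\le\tfrac94h^2|\varrho|.$$
Since $|m_b|\le\frac32|\theta x_0+x'b|$ and $h\to0$, expanding the exponential yields

$$\mathrm E\exp(m_bm_{\tilde b})\le1+\tfrac94h^2|\varrho|+Ch^4+o(1/n).$$

Here $nh^4\to0$, so
$$1+\chi^2\le\{1+o(1)\}\,\mathrm E\exp(\tfrac94c_1^2|\sqrt d\varrho|).$$
The variable $\sqrt d\varrho$ is a normalized sum of independent signs and is therefore sub-Gaussian. For small $c_1$ we obtain $\chi^2\le1$, and the total variation distance is at most $1/2$.

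**The case $d>\sqrt n$.** Let $\sigma=\sqrt{d/n}\le1/\log n$. Choose a small constant $c_1$ and then a sufficiently small $c_2$, and set

$$h=\frac{c_1\sigma}{4\sqrt{\log n}},\qquad\theta=\frac{c_2\sigma^{3/2}}{\sqrt{\log n}} .$$

Then $\theta T_n/h\le8c_2/c_1$ and $\theta^2/h=o(\sigma^2)$. Under both priors, $b$ is uniform on $\{\pm c_1/\sqrt n\}^d$.

Let $f$ and $F$ be the standard Cauchy density and distribution function. Fix a real even Schwartz function $K$ with $K(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Put

$$\kappa(x_0)=\frac{F(\theta x_0)-1/2}{K(\theta x_0/h)}\quad\text{for }|x_0|\le T_n,\qquad\kappa(x_0)=0\quad\text{otherwise}.$$

For small $c_2$, we have $|\kappa(x_0)|\le\theta|x_0|$. Define two laws through the conditional distribution function of $y-x'b$. Under $P_b$ it is $F(t)$, and under $Q_b$ it is $F(t)-\kappa(x_0)K(t/h)$.

Since $|K'(t/h)|\le Cf(t)$, the second conditional density lies between $f/2$ and $3f/2$ for small $c_2$. Its median is $\theta x_0$ when $|x_0|\le T_n$. Replacing it by $f(t-\theta x_0)$ when $|x_0|>T_n$ gives a member of $\mathcal Q_{d+1}$ with coefficients $(\theta,b)$, and changes the law of the sample by at most $2/n$. It remains to show that the mixtures of $P_b^n$ and $Q_b^n$ are close.

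Let $H_i$ be the mixture in which the first $i$ observations follow $Q_b$ and the others follow $P_b$. Under $H_{i-1}$ and $H_i$, the joint law of $b$ and all observations except the $i$th is the same. Let $\Pi$ be the posterior of $b$ given those observations. Then

$$2\,\mathrm{TV}(H_{i-1},H_i)=\mathrm E|\kappa(x_0)|\cdot\mathrm E\int|W(y)|\,dy, \tag{A.4}$$

where $x$ is independent of $\Pi$ and

$$W(y)=\int\frac1hK'\Big(\frac{y-x'b}h\Big)\Pi(db).$$

We first show that the posterior is spread out. Call $b$ and $\tilde b$ *close* if they differ in at most $d/4$ coordinates. Two independent posterior draws have the same joint law as the true $b$ and one posterior draw. Consider a reference experiment in which the observations follow $P_0$ independently of $b$, and $\tilde b$ is generated from them by the same rule. There, Hoeffding's inequality bounds the probability of closeness by $e^{-d/8}$.

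Direct integration against the Cauchy density gives $\chi^2(P_b,P_0)\le C\|b\|^2$ and $\chi^2(Q_b,P_0)\le C(\|b\|^2+\theta^2/h)$. For small $c_1$, the likelihood ratio with respect to the reference experiment therefore has second moment at most $e^{d/16}$. By the Cauchy–Schwarz inequality, two posterior draws are close with probability at most $e^{-d/32}$.

If they are not close, then $\|b-\tilde b\|^2\ge c_1^2\sigma^2=16h^2\log n$. Plancherel's theorem and the Gaussian characteristic function give

$$\begin{aligned}\mathrm E\int W^2&=\frac1{2\pi h}\,\mathrm E\int|\widehat{K'}(\omega)|^2\exp\Big(-\frac{\omega^2\|b-\tilde b\|^2}{2h^2}\Big)d\omega\\&\le\frac Ch(n^{-8}+e^{-d/32})\le Cn^{-7},\end{aligned}$$

where we used that $\widehat{K'}$ vanishes on $[-1,1]$. Also $\mathrm E\int|yW(y)|\,dy\le C$. Splitting the integral at $|y|=n^2$ yields

$$\mathrm E\int|W|\le(2n^2)^{1/2}(Cn^{-7})^{1/2}+Cn^{-2}\le Cn^{-2}.$$

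Summing (A.4) over $i$ gives $\mathrm{TV}(H_0,H_n)\le C/n$, which completes the proof. $\square$

## REFERENCES

[1] Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

[2] Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39** 82–130.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

[4] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *Proc. 53rd ACM Symposium on Theory of Computing* 694–707.

[5] Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. In *Proc. 34th Conference on Learning Theory*.

[6] Diakonikolas, I., Kane, D. M. and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *Proc. 40th International Conference on Machine Learning*.

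[7] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42** 819–849.

[8] Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

[9] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In *Theory of Cryptography Conference*.

[10] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[11] Kim, D., Lee, D., Seo, J. and Song, Y. (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. In *Advances in Cryptology, CRYPTO 2023*.

[12] Kim, Y. and Jeon, J.-J. (2016). Consistent model selection criteria for quadratically supported risks. *Ann. Statist.* **44** 2467–2496.

[13] Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13** 1037–1057.

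[14] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

[15] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* **57** 351–386.

[16] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[17] Lee, E. R., Noh, H. and Park, B. U. (2014). Model selection via Bayesian information criterion for quantile regression models. *J. Amer. Statist. Assoc.* **109** 216–229.

[18] Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[19] Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems* **34**.

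[20] Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. Ser. B* **84** 205–233.

[21] Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. 24th IEEE Conference on Computational Complexity* 126–136.

[22] Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.* **107** 214–222.

[23] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

[24] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

[25] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. 27th Conference on Learning Theory* 921–948.
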